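\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
    \def\PP{\mathbb P}
    \def\EE{\mathbb E}
    \def\geq{\geqslant}
    \def\leq{\leqslant}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \theoremstyle{remark}
    \newtheorem{remark}[theorem]{Remark}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{Carve Now, Pay Later: \\
    A Short Proof That Rational Distributions Can Be \\
    Sampled Exactly near the Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    Fix a distribution $D$ with $n$ possible outcomes and rational masses of
    common denominator $m$.  Shao and Wang proved that an endless stream of
    exact $D$-samples can be produced at a long-run expected cost of $H(D) +
    \varepsilon$ fair coin tosses per sample, with $O((n + 1/\varepsilon)
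    \log(m/\varepsilon))$ memory and $O(\log(m/\varepsilon)^2 / \varepsilon)$
    expected operations per sample.  Their proof, like the proofs by
    randomness recycling, makes rejections rare and then estimates how much
    entropy still leaks.

    This paper gives a proof with no such estimate.  We read $b$ samples off
    a die with $m^b$ faces and afterwards toss coins to restore the die.  A
    direct count shows that a restoration costs at most $bH(D) + 2$ tosses on
    average.  Taking $b = \lceil 2/\varepsilon \rceil$ gives the theorem,
    with $\log m$ in place of $\log(m/\varepsilon)$.
\end{abstract}

\section{Introduction}

    How many fair coin tosses does an exact sample of a discrete distribution
    $D$ cost?  On average it cannot be fewer than the entropy $H(D)$, and by
    Knuth and Yao \cite{KY76} it need not be more than $H(D) + 2$.  When many
    samples are wanted, one may draw them $b$ at a time from the product
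    distribution $D^b$, so that each bears only $2/b$ of the ``$+2$''.  The
    obstacle is that $D^b$ has $n^b$ masses, and the Knuth--Yao tree is built
    from the binary expansions of all of them.

    Shao and Wang \cite{SW25} reached the rate $H(D) + \varepsilon$ without
    exponential memory.  Their sampler, MichelangeRoll, collects the
    randomness that each sample leaves unused and converts it back into coin
    tosses.  Concurrently, Draper and Saad \cite{DS26} reached the same rate
    by keeping the unused randomness in a large uniform integer.

    This paper observes that batching itself becomes easy if a batch is paid
    for \emph{after} it is drawn.  We keep a roll of a die with $m^b$ faces,
    where $m$ is the common denominator of $D$.  The roll determines a word
    $x$ of $b$ samples.  Once $x$ is revealed, the roll is still uniform over
    the fraction $p(x)$ of the faces that give $x$.  Growing this smaller die
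    back to $m^b$ faces takes at most $\log_2(1/p(x)) + 2$ tosses on average,
    and it involves only one of the $n^b$ masses.  We call the resulting
    sampler \emph{Carve--Refill}.

    \begin{theorem} [main]                                   \label{thm:main}
        Let $D$ be a distribution with $n$ possible outcomes whose masses are
        rational with common denominator $m \geq 2$, and let $0 < \varepsilon
        \leq 1$.  There is an algorithm that turns fair coin tosses into an
        infinite sequence of independent samples, each distributed exactly as
        $D$, such that
        \begin{itemize}
            \item for every $s$, the first $s$ samples take at most $s (H(D)
                + \varepsilon) + O(\log(m) / \varepsilon)$ tosses in
                expectation;
            \item the memory never exceeds $O((n + 1/\varepsilon) \log m)$
                bits; and
            \item after a one-time setup, each sample takes $O(\log(m)^2 /
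                \varepsilon)$ bit operations in expectation.
        \end{itemize}
        The implied constants are absolute.
    \end{theorem}

    This contains \cite[Theorem~1]{SW25}; see Table~\ref{tab:compare}.  There
    as here, $H(D) + \varepsilon$ is a long-run rate.  Some start-up term is
    unavoidable, because the first sample of a nonconstant $D$ needs a whole
    toss however small $H(D) + \varepsilon$ is.

    The contribution is the proof, which consists of two short inductions and
    a geometric series.  The two moves of the sampler are known, and
    Section~\ref{sec:background} credits them.  What appears to be new is to
    alternate them around the fixed size $m^b$, so that each batch can be
    priced by itself.  Readers who want the best dependence on $\varepsilon$,
    or distributions that change over time, should turn to \cite{DS26,
    DHS26}; we do not reprove those stronger results.

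    Section~\ref{sec:background} compares the existing arguments with ours.
    Section~\ref{sec:moves} analyzes the two moves, and
    Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}.  The proof relies
    on no cited result.

\begin{table}
    \centering
    \caption{
        Exact samplers of long-run expected cost $H(D) + \varepsilon$ for
        rational $D$.  Space includes the description of $D$.  The second row
        follows \cite[Table~1.1]{DS26}, whose time bound allows a new
        distribution at every step.
    }                                                     \label{tab:compare}
    \bigskip
    \begin{tabular}{ccc}
        \toprule
        Reference & Space & Expected time per sample \\
        \midrule
        Shao--Wang \cite{SW25}
        & $O((n + 1/\varepsilon) \log(m/\varepsilon))$
        & $O(\log(m/\varepsilon)^2 / \varepsilon)$ \\
        Draper--Saad \cite{DS26}
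        & $O(n \log m + \log(1/\varepsilon))$
        & $O((n + \log(m/\varepsilon)) \log m)$ \\
        \midrule
        Carve--Refill
        & $O((n + 1/\varepsilon) \log m)$
        & $O(\log(m)^2 / \varepsilon)$ \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Batching and Recycling}                       \label{sec:background}

    Throughout, $D = (p_1, \dotsc, p_n)$ with $p_i = w_i/m$ for positive
    integers $w_i$.  Outcomes of mass zero are not counted, so $n \leq m$, as
    in \cite{SW25}.  The prefix sums are $c_i \coloneqq w_1 + \dotsb + w_i$,
    with $c_0 = 0$ and $c_n = m$.  A word $x = (x_1, \dotsc, x_b)$ has mass
    $p(x) \coloneqq p_{x_1} \dotsm p_{x_b}$ under $D^b$.  Half-open intervals
    such as $[0, N)$ are sets of integers.

\subsection{Batches without recycling}

    For uniform $D$, batching is already efficient: Lumbroso \cite{Lum13}
    rolls one large die with his Fast Dice Roller and reads off the digits.
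    Huber and Vargas \cite{HV24} also analyze that roller, and Kozen and
    Soloviev \cite{KS18} study batched protocols in general.  For nonuniform
    $D$, the interval algorithm of Han and Hoshi \cite{HH97} finds a
    $D^b$-sample one letter at a time using at most $bH(D) + 3$ tosses on
    average.  This comes close to Theorem~\ref{thm:main}.  As analyzed in
    \cite[Table~1.1]{DS26}, however, its memory is bounded only in
    expectation, and its time has an extra factor of $\log n$.

\subsection{Recycling into coin tosses}

    MichelangeRoll \cite{SW25} draws each sample by rejection, with the
    denominator enlarged until rejections have probability at most
    $\varepsilon^2$.  The offset of each draw within its subinterval is
    pushed into an accumulator, which is periodically emptied into a buffer
    of bits.  The proof has to bound the entropy of the rejections, show that
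    the extracted bits can stand in for fresh ones, and bound the yield of
    the extractor.

\subsection{Recycling into a uniform pool}

    The extractor can be avoided by storing a pair $(Z, N)$ with $Z$ uniform
    in $[0, N)$.  Mennucci \cite{Men10} and \"Omer and Pacher \cite{OP14} use
    such a pool to roll fair dice.  Draper and Saad \cite{DS26} also return
    the offsets to the pool, which handles every rational distribution, and
    with Harris \cite{DHS26} they treat real masses.

    This is the simplest earlier route to the theorem that we know, and the
    closest to ours.  Bodini and Durand \cite[Lemma~3.3]{BD26} give a compact
    analysis of it.  The size $N$ is kept far above $m$.  Before each sample
    it is rounded down to a multiple of $m$, and the attempt is rejected if
    $Z$ lies in the remainder.  One then follows the potential $\log_2 N$
    through the whole run, identifies the expected loss of an attempt as a
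    binary entropy, estimates that entropy for a small rejection probability,
    and multiplies by the expected number of attempts.  Finally, the pool
    size is tuned to bring the total below $\varepsilon$.

    We borrow the pair $(Z, N)$ and the idea of keeping the offset, but none
    of this accounting.  Starting from $N = m^b$, the next $b$ divisions by
    $m$ are exact, so nothing is rounded or rejected within a batch.  Between
    batches rejections need not be rare, and the distribution of the number
    of tosses can simply be written down.

\section{Carving and Refilling a Die}                       \label{sec:moves}

    Fix a batch size $b \geq 1$ and put $Q \coloneqq m^b$.  One move below
    outputs samples and tosses no coins.  The other tosses coins and outputs
    nothing.

\subsection{Carve samples out of a full die}

    The first move is the subdivision of Han and Hoshi \cite{HH97}, that is,
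    arithmetic decoding, carried out on integers.  To \emph{carve} $Z \in [0,
    Q)$, set $N \leftarrow Q$ and do the following $b$ times:
    \begin{itemize}
        \item Put $q \leftarrow N/m$, and output the index $i$ for which $q
            c_{i-1} \leq Z < q c_i$.
        \item Replace $(Z, N)$ by $(Z - q c_{i-1},\, q w_i)$.
    \end{itemize}

    \begin{lemma}                                           \label{lem:carve}
        If $Z$ is uniform in $[0, Q)$, carving outputs a word $X \sim D^b$.
        Given $X = x$, it ends with $N = Q p(x)$ and with $Z$ uniform in $[0,
        N)$.
    \end{lemma}

    \begin{proof}
        We show by induction that, given the first $j$ outputs $x_1, \dotsc,
        x_j$, we have $N = m^{b-j} w_{x_1} \dotsm w_{x_j}$ and $Z$ is uniform
        in $[0, N)$.  This holds for $j = 0$.  If it holds for some $j < b$,
        then $q$ is an integer, and the next output is $i$ with conditional
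        probability $q w_i / N = p_i$.  Given this output as well, $Z - q
        c_{i-1}$ is uniform in $[0, q w_i)$, which is the statement for $j +
        1$.
    \end{proof}

\subsection{Refill the die with coin tosses}

    The second move is the loop of the Fast Dice Roller \cite{Lum13, HV24}.
    As in the pool samplers (see the discussion in \cite[Section~3]{BD26}),
    it starts from a leftover rather than from scratch.  To \emph{refill} a
    pair with $0 \leq Z < N \leq Q$, repeat the following while $N < Q$:
    \begin{itemize}
        \item Toss a coin $B \in \{0, 1\}$, and replace $(Z, N)$ by $(2Z +
            B,\, 2N)$.
        \item If $Z \geq Q$, subtract $Q$ from both $Z$ and $N$.
    \end{itemize}

    \begin{lemma}                                          \label{lem:refill}
        Suppose that a refill starts with $N = N_0$ and with $Z$ uniform in
        $[0, N_0)$, independent of the coins.  Then its number of tosses $L$
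        satisfies $\EE L \leq \log_2(Q/N_0) + 2$, and it ends with $Z$
        uniform in $[0, Q)$.
    \end{lemma}

    \begin{proof}
        A \emph{path} of length $t$ is a starting value of $Z$ together with
        the values of the first $t$ coins, whether or not all are used.
        There are $2^t N_0$ such paths, all equally likely.  Put $r_t
        \coloneqq 2^t N_0 \bmod Q$.  We claim that exactly $r_t$ of them have
        $L > t$, and that these lead to the states $(Z, N) = (z, r_t)$, one
        for each $z \in [0, r_t)$.

        For $t = 0$ this is clear (if $N_0 = Q$, then $L = r_0 = 0$).  Given
        the claim for $t$, the next toss produces the states $(z, 2r_t)$, one
        for each $z \in [0, 2r_t)$.  If $2r_t < Q$, they all continue, and
        $r_{t+1} = 2r_t$.  Otherwise those with $z \in [0, Q)$ stop, and the
        other $2r_t - Q = r_{t+1}$ are shifted down by $Q$ and continue.  So
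        the claim holds for $t + 1$.

        With $\lambda \coloneqq \log_2(Q/N_0)$, the claim gives
        \begin{equation}
            \PP\{L > t\} = \frac{r_t}{2^t N_0} < 2^{\lambda - t}.
                                                                 \label{tail}
        \end{equation}
        Let $k \coloneqq \lceil \lambda \rceil$.  Since $2^u \leq 1 + u$ for
        $0 \leq u \leq 1$,
        \[
            \EE L = \sum_{t \geq 0} \PP\{L > t\}
            \leq k + \sum_{t \geq k} 2^{\lambda - t}
            = k + 2^{\lambda - k + 1}
            \leq \lambda + 2.
        \]
        In particular the refill stops almost surely.  At each length, either
        no path stops or exactly one stops at each $z \in [0, Q)$.  Hence the
        final $Z$ is uniform.
    \end{proof}

\section{Proof of the Main Theorem}                         \label{sec:proof}

    The setup of Carve--Refill computes $c_0, \dotsc, c_n$ and $Q$, and sets
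    $(Z, N) \leftarrow (0, 1)$.  The sampler then repeats the following round
    forever:
    \begin{itemize}
        \item Refill $(Z, N)$.
        \item Carve $Z$, which outputs $b$ samples and leaves a new pair $(Z,
            N)$.
    \end{itemize}
    Write $L_j$ for the number of tosses in round $j$, and $X_j$ for the word
    it outputs.  We verify exactness, the toss count, the space, and the
    time, in that order.

\subsection{Carve--Refill is exact}                         \label{sec:exact}

    We claim that, given $X_1, \dotsc, X_{j-1}$, round $j$ starts with $Z$
    uniform in $[0, N)$, where $N = 1$ for $j = 1$ and $N = Q p(X_{j-1})$ for
    $j > 1$.  This is trivial for $j = 1$.  Assume it for $j$, and condition
    on $X_1, \dotsc, X_{j-1}$.  The coins not yet tossed are independent of
    the past, so by Lemma~\ref{lem:refill} the refill makes $Z$ uniform in
    $[0, Q)$.  Lemma~\ref{lem:carve} then gives the claim for $j + 1$.  It
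    also gives $X_j \sim D^b$, whatever the earlier words were.  The samples
    are therefore independent, each with law $D$.

\subsection{Carve--Refill pays ``\texorpdfstring{$+2$}{+2}'' once per batch}

    Apply Lemma~\ref{lem:refill} to the starting sizes just found.  We get
    $\EE L_1 \leq b \log_2 m + 2$ and, for $j > 1$,
    \[
        \EE L_j \leq \EE \log_2 \frac1{p(X_{j-1})} + 2 = bH(D) + 2.
    \]
    The first $s$ samples need the first round and at most $s/b$ further
    rounds.  Their expected number of tosses is thus at most
    \begin{equation}
        s \Bigl( H(D) + \frac2b \Bigr) + b \log_2 m + 2.        \label{total}
    \end{equation}

\subsection{The space complexity}

    The prefix sums occupy $O(n \log m)$ bits.  Everything else is a fixed
    number of nonnegative integers below $2Q$, each of $O(b \log m)$ bits.
    The memory is $O((n + b) \log m)$ at all times.

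\subsection{The time complexity}

    To carve one sample, compute $q = N/m$ and $\lfloor Z/q \rfloor$, locate
    the latter among the prefix sums by binary search, and update $(Z, N)$.
    All numbers have $O(b \log m)$ bits.  Each multiplication has a factor at
    most $m$, and each division has a divisor or a quotient at most $m$.  So
    schoolbook arithmetic takes $O(b \log(m)^2)$ bit operations.  This also
    covers the $O(\log(n) \log(m))$ of the search.

    Suppose a refill starts with $N$ having $d$ fewer binary digits than $Q$.
    The first $d - 1$ doublings, if any, keep $N < Q$ and merely append bits,
    so they can be done in one shift.  As $\log_2(Q/N) < d + 1$,
    Lemma~\ref{lem:refill} leaves fewer than $4$ further tosses on average.
    The shift and each further toss take $O(b \log m)$ operations.  Hence
    every sample, including one that waits for a refill, takes $O(b
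    \log(m)^2)$ operations in expectation.  The one-time setup takes $O(n
    \log m + b^2 \log(m)^2)$.

\subsection{Wrap up}

    Choose $b \coloneqq \lceil 2/\varepsilon \rceil$, so that $2/b \leq
    \varepsilon$ and $b \leq 3/\varepsilon$.  Then \eqref{total} and the
    space and time bounds become the three assertions of
    Theorem~\ref{thm:main}.  \qed

    \begin{remark}
        The ``$+2$'' above is that of Knuth and Yao, and summing the tail
        \eqref{tail} parallels their estimate.  Indeed, averaging the
        equality in \eqref{tail} over $N_0 = Q p(X_{j-1})$ gives, for $j >
        1$,
        \[
            \PP\{L_j \leq t\}
            = \sum_x \frac{\lfloor 2^t p(x) \rfloor}{2^t}.
        \]
        The right side is the probability that the Knuth--Yao tree
        \cite{KY76} for $D^b$ halts within $t$ tosses.  So from the second
        round on, the cost of a round has exactly the same distribution as
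        the cost of that tree.
    \end{remark}

\section{Conclusion}

    For a fixed rational distribution, the long-run rate $H(D) + \varepsilon$
    follows from batching once the batch is drawn first and paid for
    afterwards.  Carving shrinks the die by the factor $p(x)$, refilling it
    costs at most $\log_2(1/p(x)) + 2$ tosses on average, and averaging over
    $x$ gives the theorem of Shao and Wang.

    The price of exact divisions is a register of $\Theta(\log(m) /
    \varepsilon)$ bits, where the pool of \cite{DS26} needs only
    $O(\log(m/\varepsilon))$.  It would be interesting to reach that smaller
    size by an equally direct count.

\end{document}
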